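\documentclass[11pt,onecolumn]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{coro}[thm]{Corollary}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A Scalar Proof of Convergence for Online Quantum Generative Adversarial Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Learning a quantum state through a game between a generator and a discriminator is a basic task in quantum machine learning. For this task, Du, Hsieh and Tao introduced the quantum multiplicative matrix weight algorithm (QMMW). Their main theorem says that, after $T$ rounds on an $N$-qubit target, the loss of the averaged states is within $3\sqrt{N/T}$ of its equilibrium value. Their proof, like the general analyses of matrix multiplicative weights, rests on an inequality for non-commuting matrices. We observe that no such inequality is needed: for every target, all the states that QMMW produces are diagonal in one basis. The theorem then follows from two one-line estimates for sums of real exponentials. The proof relies on no cited result and lowers the constant from $3$ to $\ln 2+1/2<1.2$.
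\end{abstract}

\section{Introduction}
Many quantum learning algorithms come from classical ones by replacing probability vectors with density matrices. The algorithm usually keeps its form, but its analysis becomes harder. For multiplicative weights, the reason is that the identity $e^{A+B}=e^Ae^B$, which drives the classical argument, can fail when $A$ and $B$ do not commute.

Quantum generative adversarial learning (QuGAL) \cite{lloyd} appears to be a typical case. A generator tries to reproduce a target state $\rho$, and a discriminator tries to tell the reproduction from the target. Du, Hsieh and Tao \cite{du} proposed the quantum multiplicative matrix weight algorithm (QMMW), in which each player answers the other's history with a Gibbs state. Their main theorem \cite[Theorem 1]{du} bounds the distance between the resulting loss and the equilibrium value by $3\sqrt{N/T}$, for $N$ qubits and $T$ training rounds. Its proof uses the Golden--Thompson inequality $\Tr e^{A+B}\leq\Tr(e^Ae^B)$, two operator inequalities for the exponential, a splitting of each loss matrix of the discriminator into positive and negative parts, and a proposition that converts regret bounds into an approximate equilibrium.

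In this paper we remove all four ingredients. QMMW starts from the maximally mixed state, and the only matrix it ever receives is $\rho$. Everything it computes is therefore a function of $\rho$, and functions of a single Hermitian matrix commute.

The paper makes two contributions.
\begin{itemize}
\item We show that, for every target state, QMMW is exactly a classical multiplicative weights process driven by the eigenvalues of the target.
\item We deduce the convergence theorem in under a page, with the constant $\ln2+1/2$ in place of $3$. Besides the spectral theorem, we use only the convexity of the real exponential and the bounds $1+x\leq e^x\leq 1+x+x^2$, the second for $|x|\leq1$.
\end{itemize}

\subsection{Related Works}
Matrix multiplicative weights were developed in \cite{tsuda,kale}. Jain and Watrous \cite{jw} obtained the rate $\mathcal{O}(\sqrt{N/T})$ for simultaneous updates in general non-interactive quantum zero-sum games. These proofs use the Golden--Thompson inequality. A second route treats the update as mirror descent and uses the strong convexity of the negative von Neumann entropy, or a one-step estimate for the quantum relative entropy \cite{aaronson,lotidis}. The shortest earlier proofs that we know follow one of these routes, and each needs a non-commutative estimate on top of the classical argument. In a general quantum game the iterates need not commute, as Jain, Piliouras and Sim stress \cite{jps}. We have not seen it noted that the iterates of QMMW always do.

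The scalar estimates that remain are classical, and we claim no novelty for them. The one for the discriminator is the usual analysis of multiplicative weights, as in Freund and Schapire \cite{fs}. The one for the generator, who moves second, is a form of the `be the leader' principle \cite{kv}. We multiply the two players' normalizing constants, which amounts to using the energy function of Wibisono, Tao and Piliouras \cite{wtp}; the same product appears in \cite[Corollary 1]{jps}. With other step sizes and longer proofs, classical alternating updates are known to converge faster \cite{wtp,nan}.

Section \ref{Sec:game} recalls the game. Section \ref{Sec:QMMW} describes QMMW and states the results, and Section \ref{Sec:concl} discusses their scope. Complete proofs are in the appendix.

\section{Quantum generative adversarial learning}\label{Sec:game}
Let $\rho$ be an arbitrary density matrix on $N\geq1$ qubits, and let $d=2^N$. The generator and the discriminator choose $d\times d$ density matrices $\sigma_G$ and $\sigma_D$. The loss function of \cite[Eqn.~(2)]{du} is
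\begin{equation}\label{eqn:loss}
\mathcal{L}(\sigma_G,\sigma_D)=\frac12+\frac12\Tr\big(\sigma_D(\rho-\sigma_G)\big)~.
\end{equation}
In QMMW the generator maximizes $\mathcal{L}$ and the discriminator minimizes it. Either player can force the value $1/2$, the generator by playing $\rho$ and the discriminator by playing $\mathbb{I}/d$. Hence $(\rho,\mathbb{I}/d)$ is a Nash equilibrium, and every Nash equilibrium $(\sigma_G^*,\sigma_D^*)$ has $\mathcal{L}(\sigma_G^*,\sigma_D^*)=1/2$.

\section{Quantum Multiplicative Matrix Weight}\label{Sec:QMMW}
We recall the algorithm from \cite[Section III]{du}. It first fixes the number of rounds $T$ and the step size $\epsilon=\sqrt{N/T}$, which is required to be at most $1/2$, and sets $\sigma_D^{(1)}=\mathbb{I}/d$. Next, for $t=1,\dots,T$, it computes
\begin{equation}\label{eqn:update}
\sigma_G^{(t)}=\frac{1}{U_t}\exp\Big(-\epsilon\sum_{\tau=1}^{t}\sigma_D^{(\tau)}\Big)~,\qquad
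\sigma_D^{(t+1)}=\frac{1}{V_t}\exp\Big(\epsilon\sum_{\tau=1}^{t}\big(\sigma_G^{(\tau)}-\rho\big)\Big)~,
\end{equation}
where $U_t$ and $V_t$ are the traces of the two exponentials. Empty sums give $U_0=V_0=d$. Finally, it evaluates the loss at the averages $\bar\sigma_G=\frac1T\sum_{t=1}^T\sigma_G^{(t)}$ and $\bar\sigma_D=\frac1T\sum_{t=1}^T\sigma_D^{(t)}$.

The following theorem contains \cite[Theorem 1]{du}.

\begin{thm}\label{thm:main}
For every $N$-qubit state $\rho$, every $T\geq1$ and every step size $0<\epsilon\leq1$, the updates in Eqn.~\eqref{eqn:update} satisfy
\begin{equation}\label{eqn:main}
\left|\mathcal{L}(\bar\sigma_G,\bar\sigma_D)-\mathcal{L}(\sigma_G^*,\sigma_D^*)\right|\leq\frac{N\ln2}{\epsilon T}+\frac{\epsilon}{2}~.
\end{equation}
For the step size $\epsilon=\sqrt{N/T}$ of QMMW, the right-hand side equals $(\ln2+\frac12)\sqrt{N/T}<3\sqrt{N/T}$.
\end{thm}

The observation that makes the proof short is the next lemma. It holds whatever the rank or the spectrum of $\rho$.

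\begin{lem}\label{lem:diag}
In any orthonormal eigenbasis of $\rho$, all the states $\sigma_G^{(t)}$ and $\sigma_D^{(t)}$ are diagonal.
\end{lem}

Both statements are proved in SM (A).

The same argument settles two further points. One is that neither player gains much by deviating from the averages, even to a state that does not commute with $\rho$. The other concerns conventions: the appendix of \cite{du} departs from the algorithm in its main text by ending the generator's sum at $\tau=t-1$ and taking $\epsilon=2\sqrt{N/T}$. The bound $3\sqrt{N/T}$ holds under that reading too.

\begin{coro}\label{coro}
Let $0<\epsilon\leq1$.
\begin{enumerate}
\item[(i)] For all density matrices $\sigma_G$ and $\sigma_D$, the gap $\mathcal{L}(\sigma_G,\bar\sigma_D)-\mathcal{L}(\bar\sigma_G,\sigma_D)$ is at most the right-hand side of Eqn.~\eqref{eqn:main}.
\item[(ii)] If the generator instead plays $\sigma_G^{(t)}\propto\exp(-\epsilon\sum_{\tau=1}^{t-1}\sigma_D^{(\tau)})$, then Eqn.~\eqref{eqn:main} and part (i) hold with the bound $N\ln2/(\epsilon T)+\epsilon$. This is below $3\sqrt{N/T}$ both for $\epsilon=\sqrt{N/T}$ and for $\epsilon=2\sqrt{N/T}$.
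\end{enumerate}
\end{coro}

We check this in SM (B).

\section{Conclusion}\label{Sec:concl}
The convergence theorem for QMMW is a statement about probability vectors. Once the target is diagonalized, it follows by bounding the product of two normalizing constants from above and below, with no trace inequality, operator inequality or quantum entropy.

The eigenbasis of $\rho$ enters only in the analysis, and the algorithm does not need to know it. We do not treat the cost of preparing the Gibbs states, which is the subject of a separate result \cite[Theorem 2]{du}, or the variant with an added constraint step that \cite{du} uses for entanglement testing. Lemma \ref{lem:diag} depends on the loss in Eqn.~\eqref{eqn:loss} and on the initial state, so it does not replace the matrix analysis of general quantum games. It would be useful to know which other quantum learning dynamics stay inside a commutative algebra.

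\appendix[Supplemental Materials]

\subsection*{SM (A) Proofs of Lemma \ref{lem:diag} and Theorem \ref{thm:main}}

\begin{proof}[Proof of Lemma \ref{lem:diag}]
In such a basis, $\rho$ and $\sigma_D^{(1)}=\mathbb{I}/d$ are diagonal. Linear combinations and exponentials of diagonal matrices are diagonal. By Eqn.~\eqref{eqn:update}, the states $\sigma_G^{(1)},\sigma_D^{(2)},\sigma_G^{(2)},\dots$ are therefore diagonal in turn.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix an orthonormal eigenbasis of $\rho$. Let the probability vectors $r$, $g_t$, $h_t$, $\bar g$, $\bar h\in\mathbb{R}^d$ be the diagonals of $\rho$, $\sigma_G^{(t)}$, $\sigma_D^{(t)}$, $\bar\sigma_G$, $\bar\sigma_D$, and write $\ip{\cdot}{\cdot}$ for the dot product. By Lemma \ref{lem:diag}, Eqn.~\eqref{eqn:update} can be read coordinate by coordinate, which gives the equalities in
\begin{align}
\frac{U_{t-1}}{U_t}&=\sum_{i=1}^d g_t(i)\,e^{\epsilon h_t(i)}\ \geq\ e^{\epsilon\ip{h_t}{g_t}}~,\label{eqn:U}\\
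\frac{V_t}{V_{t-1}}&=\sum_{i=1}^d h_t(i)\,e^{\epsilon(g_t(i)-r(i))}\ \leq\ 1+\epsilon\ip{h_t}{g_t-r}+\epsilon^2\ \leq\ e^{\epsilon\ip{h_t}{g_t-r}+\epsilon^2}~.\label{eqn:V}
\end{align}
The inequality in Eqn.~\eqref{eqn:U} is the convexity of the exponential. Eqn.~\eqref{eqn:V} uses $e^x\leq1+x+x^2$ for $|x|\leq\epsilon\leq1$, and then $1+x\leq e^x$.

When we divide Eqn.~\eqref{eqn:V} by Eqn.~\eqref{eqn:U}, the term $\ip{h_t}{g_t}$ cancels. Multiplying over $t=1,\dots,T$ and using $U_0=V_0=d$, we obtain
\begin{equation}\label{eqn:upper}
U_TV_T\leq d^2\,e^{\epsilon^2T-\epsilon T\ip{\bar h}{r}}~.
\end{equation}

A sum of exponentials is at least its largest term, and the largest exponent is at least any weighted average of the exponents. So, for all probability vectors $p$ and $q$,
\begin{equation}\label{eqn:lower}
U_T=\sum_{i=1}^d e^{-\epsilon T\bar h(i)}\geq e^{-\epsilon T\ip{\bar h}{p}}~,\qquad
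V_T=\sum_{i=1}^d e^{\epsilon T(\bar g(i)-r(i))}\geq e^{\epsilon T\ip{q}{\bar g-r}}~.
\end{equation}
Comparing Eqn.~\eqref{eqn:lower} with Eqn.~\eqref{eqn:upper} and taking logarithms gives
\begin{equation}\label{eqn:gap}
\ip{\bar h}{r-p}+\ip{q}{\bar g-r}\leq\frac{2N\ln2}{\epsilon T}+\epsilon~.
\end{equation}
For $p=\bar g$ and uniform $q$, the left-hand side is $\ip{\bar h}{r-\bar g}$. For $p=r$ and $q=\bar h$, it is $-\ip{\bar h}{r-\bar g}$. Since $\mathcal{L}(\bar\sigma_G,\bar\sigma_D)-\frac12=\frac12\ip{\bar h}{r-\bar g}$, Eqn.~\eqref{eqn:main} follows.
\end{proof}

\subsection*{SM (B) Proof of Corollary \ref{coro}}

\begin{proof}
(i) Let $p$ and $q$ be the diagonals of $\sigma_G$ and $\sigma_D$ in the chosen basis; they are probability vectors. Because $\bar\sigma_D$ and $\bar\sigma_G-\rho$ are diagonal, the off-diagonal entries of $\sigma_G$ and $\sigma_D$ do not affect the gap, which is half the left-hand side of Eqn.~\eqref{eqn:gap}.

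(ii) The proof of Lemma \ref{lem:diag} still applies. Keep the definition $U_t=\Tr\exp(-\epsilon\sum_{\tau=1}^t\sigma_D^{(\tau)})$, so that $\sigma_G^{(t)}$ is now normalized by $U_{t-1}$. In place of Eqn.~\eqref{eqn:U}, the argument for Eqn.~\eqref{eqn:V} gives
\begin{equation*}
\frac{U_t}{U_{t-1}}=\sum_{i=1}^d g_t(i)\,e^{-\epsilon h_t(i)}\leq e^{-\epsilon\ip{h_t}{g_t}+\epsilon^2}~.
\end{equation*}
Thus $\epsilon^2T$ becomes $2\epsilon^2T$ in Eqn.~\eqref{eqn:upper}, and the remaining steps yield the bound $N\ln2/(\epsilon T)+\epsilon$. At the two step sizes it equals $(\ln2+1)\sqrt{N/T}$ and $(\frac12\ln2+2)\sqrt{N/T}$, respectively.
\end{proof}

\end{document}
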